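# Fair k-center Clustering with Exactly z Outliers: The Tight Trade-off between Time and Removed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair k-center clustering summarizes a dataset by k points that respect a quota for each demographic group, and it becomes robust when z outliers may be removed. The best ratio achievable in polynomial time is 3. In general metric spaces, existing algorithms reach it only by solving linear programs or by spending time exponential in k. The one that is linear in the data size n also removes (1+ε)z points instead of z. We determine how much time the problem needs, up to a factor polynomial in k and log n. For every s ≥ 0, we give a 3-approximation algorithm that satisfies all quotas, removes at most z+s points, succeeds with high probability, and runs in $(n+z^2/(s+1))\cdot(k\log n)^{O(1)}$ time. In particular, the unrelaxed problem is solved in time near-linear in n whenever $z\le\sqrt n$. Conversely, any finite ratio requires $\Omega(n+z^2/(s+1))$ distance evaluations, even for three centers and two groups with proportional quotas. Our algorithm applies to every matroid constraint.

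## 1 Introduction

The centers found by k-center clustering are a widely used summary of a large dataset. Kleindessner et al. (2019) introduced group quotas to prevent such a summary from misrepresenting demographic groups, and Jones et al. (2020) gave a 3-approximation in $O(nk)$ time. No smaller ratio is possible in polynomial time unless P = NP, even for two groups (Thejaswi, 2026).

Outliers make the problem much more expensive. With exactly $z$ outliers, the known polynomial-time 3-approximations use the ellipsoid method (Harris et al., 2019; Chakrabarty and Negahbani, 2019). Amagata (2024) recovered $O(nk)$ time, with ratio $3+\gamma$, at three costs: $(1+\epsilon)z$ points are removed, a guess of the optimal radius is needed, and the guaranteed success probability is only $(1-\frac zn)(\frac{\epsilon}{1+\epsilon})^{k-1}$. That paper argues that this probability cannot be improved efficiently. To remove exactly $z$ points, its guarantee calls for about $z^{k-1}$ repetitions.

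Which of these costs are inherent? We show that, once a factor $(k\log n)^{O(1)}$ is allowed, only the first one is, and only when $z$ exceeds $\sqrt n$.

### 1.1 Preliminary

Let $P$ be a set of $n$ points with a metric $dist$ that is evaluated in unit time. Let $B(x,\rho)=\{y\in P: dist(x,y)\le\rho\}$. For $S\subseteq P$, let $rad_y(S)$ be the smallest $\rho\ge0$ such that at most $y$ points are farther than $\rho$ from $S$.

The set $P$ is partitioned into groups $P_1,\dots,P_m$ with quotas $k_1,\dots,k_m$. A set $S$ is *fair* if $|S|=k$ and $|S\cap P_i|\le k_i$ for all $i$. We assume that a fair set exists.

**Definition 1** (Fair $(k,z+s)$-center clustering). *Let $0\le z,s<n$ be integers, and let $r^*$ be the minimum of $rad_z(S)$ over fair sets $S$. An $\alpha$-approximation result is a fair set $S$ with $rad_{z+s}(S)\le\alpha r^*$.*

The choice $s=0$ gives the unrelaxed problem, and $s=\lfloor\epsilon z\rfloor$ gives the problem of Amagata (2024).

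The fair sets are the bases of a matroid of rank $k$. We use only this fact, together with a $k^{O(1)}$ time independence test. A *basis of* $X\subseteq P$ is a maximal independent subset of $X$, and $span(X)$ is the set of points whose addition does not increase the rank of $X$.

**Fact 1.** *If $I$ is independent and $x\in I\cap span(X)$, then $I-x+y$ is independent for some $y\in X\setminus(I-x)$.*

Indeed, otherwise $X\subseteq span(I-x)$, and hence $x\in span(I-x)$.

We write $\tilde O(\cdot)$ to hide polylogarithmic factors, and $\kappa$ for any factor of the form $(k\log n)^{O(1)}$.

### 1.2 Why Known Techniques Are Not Enough

Bhaskara et al. (2019) and Amagata (2024) repeatedly sample a point that is farther than $2r$ from all earlier samples, where $r$ is a guess of $r^*$. It is natural to continue beyond $k$ samples, weight each sample by the number of points it newly covers, and keep the heaviest samples that fair centers can serve. We follow this route, but it has two obstacles.

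First, this method loses at most $z$ points only *in expectation*. For $s=0$, Markov's inequality then guarantees success with probability just $1/(z+1)$.

Second, a sample must be replaced by a point of a suitable group within distance $r$. That point can be anywhere in $P$, and there can be more than $z$ samples.

Either obstacle alone leads to time of order $nz$.

### 1.3 Our Contribution

**Upper bound.** Our main result is as follows.

**Theorem 1.** *There is an algorithm for fair $(k,z+s)$-center clustering that runs in*
$$\Big(n+\frac{z^2}{s+1}\Big)\cdot(k\log n)^{O(1)}$$
*time, always returns a fair set, and returns a 3-approximation result with probability at least $1-1/n$. It needs no guess of $r^*$. The same holds when the fair sets are the bases of any matroid of rank $k$.*

**Lower bound.** The dependence on $n$, $z$, and $s$ is optimal.

**Theorem 2.** *Let $\alpha\ge1$, let $n$ be a multiple of 6, and let $0\le s<z\le n/12$. Any algorithm that returns an $\alpha$-approximation result with probability at least $2/3$ needs $\Omega(n+z^2/(s+1))$ distance evaluations in the worst case. This holds even for $k=3$, $m=2$, and $k_i=k|P_i|/n$.*

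Thus about $z^2/n$ additional removed points are sufficient for time near-linear in $n$, and they are necessary up to polylogarithmic factors. We do not determine the optimal dependence on $k$. Our exponent of $k$ is large, and we make no claim of practical speed.

**Techniques.** To overcome the first obstacle, we let *one* center, called the anchor, be credited with everything within distance $3r$ of it. Large fluctuations in the number of lost points require an inlier that is close to many outliers. An anchor near this inlier covers those outliers, which pays for the fluctuations. As a result, $O(k^2\log n)$ trials suffice for every $z$.

To overcome the second obstacle, we search $P$ around only $\kappa$ marked points. Roughly speaking, if the marks are insufficient in an otherwise successful trial, then this trial marks an inlier that is close to twice as many outliers as any inlier marked before. This can happen only $\log_2 n$ times.

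**The vanilla problem.** Without quotas, the optimal ratio is 2, and a simpler argument gives an explicit bound.

**Theorem 3.** *Without quotas, $k$ centers $S$ with $rad_z(S)\le2r^*$ can be found in $\tilde O(nk+k^2z^2)$ time with probability at least $1-1/n$.*

## 2 Related Work

**Fair and matroid center with outliers.** Chen et al. (2016) gave a 7-approximation, and Anegg et al. (2023) gave a greedy 5-approximation based on Rado matroids. The 3-approximations of Harris et al. (2019) and Chakrabarty and Negahbani (2019) partition $P$ around well-separated points, in an order given by a fractional solution, and then choose among the weighted parts. We keep this last step but use a random order. Gadekar (2026) obtains ratio $3+\gamma$ for a more general objective in $2^{O(k\log(k/\gamma))}n^{O(1)}$ time.

**Data reduction.** Kale (2019) represents nearby points by a matroid basis in a one-pass $(51+\gamma)$-approximation, and we also use bases in this way. The coresets of Pietracaprina et al. (2020) achieve ratio $3+\gamma$, but their size is exponential in the doubling dimension.

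**The vanilla problem.** Charikar et al. (2001) gave a greedy 3-approximation, and ratio 2 is achieved by linear programming (Chakrabarty et al., 2016; Harris et al., 2019). The sampling algorithm of Ding et al. (2019) with exactly $k$ centers removes $(1+\epsilon)z$ points and has a success guarantee exponentially small in $k$. The same is true of its recent version for graphs (Forster et al., 2026). Bhaskara et al. (2019) remove $O(z\log k)$ points instead.

**Lower bounds.** Grunau and Rozhoň (2022), following Indyk (1999), observed that removing exactly $z$ points can require $\Omega(z^2)$ distance evaluations. Theorem 2 uses a similar hidden pair, and quotas make it effective for $s>0$. This reveals a cost of fairness. For $z=\Theta(n)$, the relaxed vanilla problem can be approximated from a sample of size polynomial in $k$, $1/\epsilon$, and $\log n$ (Charikar et al., 2003), whereas the fair problem needs $\Omega(n/\epsilon)$ time for $1/z\le\epsilon<1$.

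**Other tools.** Our partition is the random pivot partition of Ailon et al. (2008). Its degree decay (Lemma 2) and its computation by prefixes are standard (Blelloch et al., 2012; Ahn et al., 2015). We remove the guess of $r^*$ by parametric search (Megiddo, 1983).

## 3 Our Algorithm

Until Section 3.3, we assume that a radius $r\ge r^*$ is given. For the analysis, fix an optimal fair set $S^*=\{c_1,\dots,c_k\}$. The *outliers* are the points farther than $r$ from $S^*$. They form a set $O$ with $|O|\le z$. The other points are *inliers*, and we partition them into clusters $C_j\subseteq B(c_j,r)$. Any two points of a cluster are within distance $2r$.

Let $\lambda=\lceil c\ln n\rceil$ for a large constant $c$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c'}$, where $c'$ can be made any constant by increasing $c$. Set
$$\sigma=s+1,\qquad\theta=\min\{1,4k\lambda/\sigma\},\qquad K=144k^2\lambda,\qquad T=400k^2\lambda.$$

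**Random nets.** A *$\theta$-net* is built as follows. Each point draws an independent uniform *clock* in $[0,1]$, and all points start *alive*. We process the points with clock at most $\theta$ in increasing order of their clocks. If the current point $p$ is alive, it becomes a *pivot* and *captures* all alive points of $B(p,2r)$, including itself. These points form the *cell* of $p$ and are no longer alive. The points still alive at the end form the *remainder* $R$.

Pivots are more than $2r$ apart. Hence each cluster contains at most one pivot, and each point is within distance $r$ of at most one pivot.

**Algorithm 1: DECIDE($r$)**

1. **Proxies.** Start with $Q=\varnothing$. Call $x$ *replaceable* if $x\in span(Q\cap B(x,2r))$. While more than $2z$ points are not replaceable, add a uniformly random one of them to $Q$.

2. **Nets and marks.** In each of $T$ rounds, build a fresh $\theta$-net and mark points as follows.
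   - (a) For each $q\in Q$, mark the first $K+k$ pivots in $B(q,3r)$, or all of them if there are fewer.
   - (b) Consider each ball $D$ of the form $B(q,3r)$ with $q\in Q$, or $B(p,2r)$ with $p$ just marked in (a). Split $D$ into *blocks*: its $k$ largest intersections with cells, and one block for everything else. Mark $12\lambda$ independent uniform samples from each nonempty block.

3. **Candidates.** Let $E$ consist of $Q$, the points that are not replaceable, and one basis of $B(u,r)\cap B(v,r)$ for each pair of marked points $u,v$. The two points may be equal or come from different rounds.

4. **Selection.** For each round, let $W$ be the union of $R$ and all cells of size at most $2(z+\sigma)$. Skip the round if $|W|>2(k+1)(z+\sigma)$. Otherwise, form $W'$ by sampling each point of $W$ independently with probability $\theta$, and compute the fair set of a pair $(f,\Pi)$ that minimizes Equation (1) below.

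5. **Output.** Return a computed set $S$ with $rad_{z+s}(S)\le3r$ if there is one. Otherwise, report failure.

We now complete the description of Step 4. For each pivot $p$, let $F_p$ be a basis of $E\cap B(p,r)$. For $f\in E$ with $\{f\}$ independent, let $p_f$ be the pivot within distance $r$ of $f$, if it exists.

A set $\Pi$ of pivots other than $p_f$ is *admissible for $f$* if there are points $f_p\in F_p$ such that $\{f\}\cup\{f_p:p\in\Pi\}$ is independent. These points are distinct, so $|\Pi|\le k-1$. The *fair set of* $(f,\Pi)$ is any fair set that contains them.

Let $U(f,\Pi)$ be the set of points outside the cells of $\Pi$ and of $p_f$. Step 4 minimizes, over all $f$ and all $\Pi$ admissible for $f$,
$$est(f,\Pi)=|U(f,\Pi)|-\frac{|U(f,\Pi)\cap W'\cap B(f,3r)|}{2\theta}.\tag{1}$$

We use three elementary properties of nets, which are proved in Appendix A. They hold for every $\theta\in(0,1]$. A *batch* is a list of comparisons $dist(x,y)\le ir$, with $i\in\{1,2,3\}$, that is fixed before any of them is answered.

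**Lemma 1.** *For any points $u$ and $v$, $\Pr[u\text{ captures }v]=\Pr[v\text{ captures }u]$.*

**Lemma 2.** *W.h.p., for all $t\in(0,\theta]$, a pivot with clock $t$ has a cell of size at most $\lambda/t$, and each cluster has at most $\lambda/t$ alive points after time $t$.*

**Lemma 3.** *W.h.p., a $\theta$-net has $O(k+z\theta+\lambda)$ pivots and is built in $\tilde O(nk+z^2\theta)$ time with $O(\log n)$ batches.*

### 3.1 Fairness Satisfaction and Time Cost

Every set returned by Algorithm 1 is fair by construction.

**Proposition 1.** *If $r\ge r^*$, then w.h.p. Algorithm 1 uses $(n+z^2/\sigma)\kappa$ time and $\kappa$ batches.*

*Proof.* Each point added in Step 1 is an inlier with conditional probability at least $1/2$. When $x\in C_j$ is added, it is not spanned by $Q\cap C_j\subseteq B(x,2r)$. Thus $Q\cap C_j$ stays independent, and $Q$ contains at most $k^2$ inliers. By a Chernoff bound, $|Q|\le8k^2\lambda$ w.h.p. Each iteration takes one batch and $n\kappa$ time.

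By Lemma 3, the nets take $(n+z^2/\sigma)\kappa$ time. Step 2 examines $\kappa$ balls and marks $\kappa$ points. Step 3 therefore computes $\kappa$ bases, each by one greedy scan of $P$. This takes $n\kappa$ time and gives $|E|\le2z+\kappa$.

In Step 4, the number of pivots and $|W'|$ are both at most $(1+z/\sigma)\kappa$ w.h.p. We compare these points with all points of $E$ in one batch and compute the sets $F_p$.

Now fix $f$. The subfamilies of a set family that have an independent system of distinct representatives form a matroid (Rado, 1942; see Anegg et al., 2023). Applying this after contracting $f$ shows that the sets admissible for $f$ form a matroid. Testing admissibility is a matroid intersection problem on at most $k^2$ points, which takes $k^{O(1)}$ time. Equation (1) is a constant minus a sum of weights over $\Pi$, so the greedy algorithm on the pivots of positive weight minimizes it.

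Step 4 thus takes $|E|(1+z/\sigma)\kappa+n\kappa\le(n+z^2/\sigma)\kappa$ time. Step 5 takes $n\kappa$ time and one batch. □

We stop Algorithm 1 and report failure if it exceeds these bounds. The bounds then hold for every $r$.

### 3.2 Approximation Bound and Success Probability

This section proves the following.

**Proposition 2.** *If $r\ge r^*$, then w.h.p. Algorithm 1 does not report failure.*

Condition on the outcome of Step 1. Call $C_j$ *exposed* if $c_j$ is not replaceable, and set $q_j=c_j$ in this case. Otherwise, use Fact 1 to choose $q_j\in Q\cap B(c_j,2r)$ such that $S^*-c_j+q_j$ is fair. In both cases,
$$q_j\in E,\qquad S^*-c_j+q_j\text{ is fair},\qquad C_j\subseteq B(q_j,3r).\tag{2}$$

**Choosing a round.** For an inlier $u$, let $\deg(u)=|O\cap B(u,2r)|$. At the start of a round, let $h$ be the largest degree of an inlier that lies in an exposed cluster or was marked in an earlier round. If there is no such inlier, let $h=0$. In this round, an inlier is *tame* if its degree is at most $2h$, and *wild* otherwise. Define
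$$Y=\#\{\text{tame inliers captured by outliers}\}-\#\{\text{outliers captured by tame inliers}\}.$$

**Lemma 4.** *W.h.p., some round has $Y\le h/(24k)$ and marks no wild inlier.*

*Proof.* Condition on the earlier rounds, which determine $h$ and the tame inliers. Summing Lemma 1 over all pairs of a tame inlier and an outlier gives $\mathbb E[Y]=0$. At most $k$ inliers are pivots, so $Y\ge-2kh$. If $h=0$, then $Y=0$ almost surely. Otherwise, Markov's inequality for $Y+2kh$ gives
$$\Pr\Big[Y>\frac h{24k}\Big]\le\frac{48k^2}{48k^2+1}.$$
Each round therefore has $Y\le h/(24k)$ with conditional probability at least $1/(49k^2)$. By a Chernoff bound, w.h.p. at least $4\lambda>\log_2n$ rounds do so.

A round that marks a wild inlier raises $h$ to at least $2h+1$. Since $h\le z<n$, there are at most $\log_2n$ such rounds. □

**A reference solution.** Consider any round. An inlier pivot $p_j\in C_j$ is *usable* if $C_j$ is exposed or $p_j$ is among the first $K+k$ pivots in $B(q_j,3r)$. If $p_j$ is usable and $C_j$ is not exposed, then $p_j$ is marked in Step 2(a).

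Let $U$ be the set of points outside the cells of the usable pivots. Put
$$a=|U\setminus O|,\qquad b=|O\setminus U|,\qquad\text{so that}\quad|U|=|O|+a-b.$$
Let $D_j=B(p_j,2r)$ if $C_j$ has a usable pivot $p_j$, and let $D_j=B(q_j,3r)$ otherwise. In both cases $C_j\subseteq D_j$. Put $g=\max_j|D_j\cap U|$.

A point $f\in E$ is an *anchor for $j$* if $S^*-c_j+f$ is fair and, when $C_j$ has a usable pivot $p_j$, also $dist(f,p_j)\le r$. Let $G$ be the maximum of $|U\cap B(f,3r)|$ over all anchors $f$.

**Lemma 5.** *Anchors exist, and the following hold.*

*(i) Every anchor $f$ has an admissible set $\Pi$ with $U(f,\Pi)\subseteq U$.*

*(ii) $G\ge g\ge a/k$ and $G\ge h-b$.*

*Proof.* (i) Let $f$ be an anchor for $j$, and let $\Pi$ be the set of usable pivots other than $p_f$. If $C_j$ has a usable pivot, that pivot is $p_f$. So every pivot $p_i\in\Pi$ lies in a cluster $C_i$ with $i\ne j$, and $U(f,\Pi)\subseteq U$.

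For $p_i\in\Pi$, we have $c_i\in span(F_{p_i})$. Indeed, $c_i\in B(p_i,r)$, and either $c_i\in E$, or $p_i$ is marked and $E$ contains a basis of $B(p_i,r)$. Starting from $S^*-c_j+f$, apply Fact 1 to replace these centers $c_i$, one at a time, by points of $F_{p_i}$. This shows that $\Pi$ is admissible.

(ii) We first show:

(∗) If $u\in C_j$, and either $C_j$ is exposed or $u$ is marked in some round, then some anchor $f$ has $B(u,2r)\subseteq B(f,3r)$.

If $C_j$ is exposed, take $f=c_j$. Otherwise, let $v$ be the usable pivot of $C_j$, or $v=u$ if there is none. Both $u$ and $v$ are marked, and $c_j\in B(u,r)\cap B(v,r)$. The set $E$ contains a basis of this intersection, so Fact 1 gives an anchor in it. This proves (∗).

Next, each $D_j$ lies within distance $3r$ of some anchor. If $C_j$ has a usable pivot, apply (∗) to that pivot. If not, $q_j$ is an anchor by (2). Hence anchors exist and $G\ge g$. The sets $D_j$ cover all inliers, so $a\le kg$.

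Finally, if $h>0$, apply (∗) to an inlier $u$ that defines $h$. The ball $B(u,2r)$ contains $h$ outliers, and at most $b$ of them lie outside $U$. Thus $G\ge h-b$. □

The next lemma is the core of the proof. It says that a quarter of the gain of the best anchor pays for the excess of $U$.

**Lemma 6.** *W.h.p., some round has $|U|\le z+\sigma/4+G/4$.*

*Proof.* In each round, let $H$ be the set of wild inliers captured by outliers, and let $X_j=O\cap B(q_j,3r)$. We first show that the following events hold w.h.p. in every round.

(E1) If no point of $H$ is marked in this round, then $|H|\le g/12$.

(E2) For each $j$ with $|X_j|\ge K$, the $K$-th smallest clock in $X_j$ exceeds $K/(6|X_j|)$.

For (E1), condition on the earlier rounds and on the clocks. These determine $H$, $U$, and $g$. Let $u\in H\cap C_j$, so that $u\in D_j\cap U$. Since $u$ is wild, $C_j$ is not exposed. Thus $D_j$ is one of the balls of Step 2(b).

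The block of $D_j$ containing $u$ has size at most $|D_j\cap U|\le g$. If the block is the intersection of $D_j$ with a cell, this holds because the cell of $u$ lies in $U$. If it is the last block, it arises from $D_j$ by deleting the $k$ largest intersections with cells, whereas $D_j\cap U$ arises by deleting at most $k$ such intersections.

So $H$ is covered by blocks of size at most $g$. If $|H|>g/12$, all samples from these blocks miss $H$ with probability at most $\exp(-12\lambda|H|/g)\le e^{-\lambda}$.

For (E2), the failure probability for one $j$ is at most
$$\binom{|X_j|}{K}\Big(\frac K{6|X_j|}\Big)^K\le(e/6)^K.$$

Now assume that (E1), (E2), and the conclusion of Lemma 2 hold in every round, and take the round given by Lemma 4. If $a\le b$, then $|U|\le z$ and we are done. Otherwise, Lemma 5 gives $b<a\le kG$, and so
$$h\le G+b\le2kG.\tag{3}$$
Split $U$ into two parts. The part $U_0$ consists of $R$ and the cells of outlier pivots. The part $U_1$ consists of the cells of the inlier pivots that are not usable.

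*The part $U_0$.* Its inliers are those in $R$ and those captured by outliers. The outliers outside $U_0$ are those captured by inliers. Therefore
$$|U_0|-|O|\le|R\setminus O|+Y+|H|.$$
If $\theta=1$, then $R$ is empty. Otherwise, Lemma 2 gives $|R\setminus O|\le k\lambda/\theta=\sigma/4$. By the choice of the round and (3), $Y\le h/(24k)\le G/12$. The round marks no wild inlier, so (E1) gives $|H|\le g/12\le G/12$. Thus $|U_0|\le z+\sigma/4+G/6$.

*The part $U_1$.* Let $p\in C_j$ be a pivot that is not usable. Then $C_j$ has no usable pivot, so $D_j=B(q_j,3r)$ and
$$|X_j|\le|D_j\cap U|+b\le G+b\le2kG.$$
At least $K+k$ pivots of $B(q_j,3r)$ precede $p$, and at least $K$ of them are outliers. By (E2), the clock of $p$ exceeds $K/(6|X_j|)$. By Lemma 2, the cell of $p$ has size at most
$$\frac{6\lambda|X_j|}K\le\frac{12k\lambda G}{144k^2\lambda}=\frac G{12k}.$$
There are at most $k$ such pivots, so $|U_1|\le G/12$. Adding the two bounds proves the lemma. □

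*Proof of Proposition 2.* We first bound the sampling error of Step 4. Condition on Steps 1–3 and fix a round that is not skipped. Let $f\in P$, and let $U'$ be the complement of at most $k$ cells. Put
$$x=|U'\cap W\cap B(f,3r)|,\qquad\hat x=|U'\cap W'\cap B(f,3r)|/\theta.$$
We claim that, w.h.p., all such pairs $(f,U')$ satisfy
$$x/2-\sigma/4\le\hat x\le2x+\sigma/4.\tag{4}$$
This is trivial if $\theta=1$. Otherwise, $\theta\sigma/4=k\lambda$. A binomial variable $Z$ with mean $\mu$ has $\mathbb E[e^Z]\le e^{2\mu}$ and $\mathbb E[e^{-Z}]\le e^{-\mu/2}$. By Markov's inequality, each side of (4) fails with probability at most $e^{-k\lambda}$. There are at most $n(n+1)^k$ pairs, so the claim follows by a union bound.

The fair set of $(f,\Pi)$ covers, within distance $3r$, the cells of $\Pi$, the cell of $p_f$, and $B(f,3r)$. With $U'=U(f,\Pi)$, the number of points that it leaves uncovered is at most
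$$|U'|-x\le est(f,\Pi)+\sigma/8.\tag{5}$$

Now take the round given by Lemma 6. Since $G\le|U|$, we have $|U|\le\frac43(z+\sigma/4)\le2(z+\sigma)$. Hence $U\subseteq W$. At most $k$ cells lie outside $U$, so $|W|\le2(k+1)(z+\sigma)$ and the round is not skipped.

Let $f$ be an anchor that attains $G$. Take $\Pi$ from Lemma 5(i), and let $U'=U(f,\Pi)\subseteq U$. By (4),
$$est(f,\Pi)\le|U'|-\frac{|U'\cap B(f,3r)|}4+\frac\sigma8\le|U|-\frac G4+\frac\sigma8\le z+\frac{3\sigma}8.$$
The middle inequality holds because $|X|-|X\cap B(f,3r)|/4$ increases with the set $X$.

By (5), the minimizer found in Step 4 leaves at most $z+\sigma/2<z+s+1$ points uncovered. Its fair set $S$ therefore has $rad_{z+s}(S)\le3r$. □

### 3.3 Discussion

**Removing the guess of $r^*$.** Algorithm 1 depends on $r$ only through comparisons of the form $\tau\le r$, where the *threshold* $\tau$ equals $dist(x,y)/i$. This allows parametric search.

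*Proof of Theorem 1.* We simulate DECIDE($r^*$) without knowing $r^*$. We maintain two values, initially $lo=-\infty$ and $hi=+\infty$.

When the simulation issues a batch, we repeat the following while some threshold of the batch lies strictly between $lo$ and $hi$. Let $\tau$ be the median of these thresholds, and run DECIDE($\tau$) with fresh randomness. If it returns a set, store the set and put $hi=\tau$. Otherwise, put $lo=\tau$. Afterward, we answer "yes" to exactly those comparisons whose threshold is at most $lo$.

At the end, we consider the stored sets, the output of the simulation (if any), and one arbitrary fair set. We return the one with the smallest $rad_{z+s}$. There are $\kappa$ batches, and each causes $O(\log n)$ calls. The total time is therefore $(n+z^2/\sigma)\kappa$.

By Proposition 2, w.h.p. every call with $\tau\ge r^*$ succeeds, and so would a true run of DECIDE($r^*$) with the random choices of the simulation. Assume this. Then $lo<r^*$ throughout.

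If $hi\le r^*$ at the end, some stored set has $rad_{z+s}\le3r^*$. Otherwise, $lo<r^*<hi$ throughout, so every comparison was answered as it would be for $r^*$. The simulation then coincides with the true run and outputs a set with $rad_{z+s}\le3r^*$. □

**Justification of the running time.** The lower bound hides the only point that can fairly serve a cluster.

*Proof of Theorem 2.* There are $n/3$ red points with quota 1 and $2n/3$ blue points with quota 2. We place the points at *sites*. Distinct points are at distance 1 if they share a site, and at distance $\alpha+1$ otherwise. Our instances have $r^*\le1$, so the sites of an $\alpha$-approximation result must contain all but $z+s$ points. By Yao's principle, it suffices to consider a deterministic algorithm that makes at most $N$ evaluations on a random instance.

*The term $z^2/\sigma$.* Let $t=\lfloor z/(2\sigma)\rfloor+1$ and $y=z-(t-1)\sigma+1$. Then $t>z/(2\sigma)$ and $y\ge\max\{2,z/2\}$. The base instance has:

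- $t$ small sites with $\sigma$ red points each;
- $y$ sites with one blue point each;
- one large site with all other red points, and one with all other blue points.

Both large sites have more than $z+s$ points. We move a uniformly random blue singleton into a uniformly random small red site.

Choosing a center in each large site, together with the moved point, leaves $(t-1)\sigma+y-1=z$ points uncovered. Conversely, a valid output must spend the red center and one blue center on the large sites. If its last center is not the moved point, at least $t\sigma+y-1=z+s+1$ points are uncovered. So the algorithm must output the moved point.

Run the algorithm on the base instance. The answer to each evaluation changes for at most one of the $ty$ possible moves. The output of this run is valid for at most $t$ moves. The success probability is thus at most $N/(ty)+1/y$. Since $y\ge2$, we need $N\ge ty/6\ge z^2/(24\sigma)$.

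*The term $n$.* The base instance has two sites with $n/6$ red points each and one site with all blue points. We move a uniformly random blue point into the second red site. All three sites have more than $z+s$ points, so a valid output must contain the moved point. The run on the base instance examines or outputs at most $2N+2$ blue points. Hence $(2N+2)/(2n/3)\ge2/3$, and $N=\Omega(n)$. □

**The vanilla problem.** Without quotas, the pivots themselves serve as centers, so the second obstacle of Section 1.2 disappears. We can then shrink the input first and afford $z+1$ nets. Appendix A.4 proves Theorem 3 in this way.

## 4 Conclusion

We showed that fair k-center clustering with $z+s$ removed points admits the optimal ratio 3 in time $n+z^2/(s+1)$, up to a factor $(k\log n)^{O(1)}$. We also showed that no finite ratio is achievable with a better dependence on $n$, $z$, and $s$. The main remaining question is the dependence on $k$, in particular whether $\tilde O(nk+z^2)$ time suffices for $s=0$.

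## References

Ahn, K. J., Cormode, G., Guha, S., McGregor, A., and Wirth, A. (2015). Correlation clustering in data streams. In *ICML*.

Ailon, N., Charikar, M., and Newman, A. (2008). Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5).

Amagata, D. (2024). Fair k-center clustering with outliers. In *AISTATS*.

Anegg, G., Vargas Koch, L., and Zenklusen, R. (2023). A simple combinatorial algorithm for robust matroid center. In *SOSA*.

Bhaskara, A., Vadgama, S., and Xu, H. (2019). Greedy sampling for approximate clustering in the presence of outliers. In *NeurIPS*.

Blelloch, G. E., Fineman, J. T., and Shun, J. (2012). Greedy sequential maximal independent set and matching are parallel on average. In *SPAA*.

Chakrabarty, D., Goyal, P., and Krishnaswamy, R. (2016). The non-uniform k-center problem. In *ICALP*.

Chakrabarty, D. and Negahbani, M. (2019). Generalized center problems with outliers. *ACM Transactions on Algorithms*, 15(3).

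Charikar, M., Khuller, S., Mount, D. M., and Narasimhan, G. (2001). Algorithms for facility location problems with outliers. In *SODA*.

Charikar, M., O'Callaghan, L., and Panigrahy, R. (2003). Better streaming algorithms for clustering problems. In *STOC*.

Chen, D. Z., Li, J., Liang, H., and Wang, H. (2016). Matroid and knapsack center problems. *Algorithmica*, 75(1).

Ding, H., Yu, H., and Wang, Z. (2019). Greedy strategy works for k-center clustering with outliers and coreset construction. In *ESA*.

Forster, S., Nazari, Y., Rao K. N., R., and Skarlatos, A. (2026). Faster randomized and deterministic k-clustering on graphs. *arXiv:2607.07615*.

Gadekar, A. (2026). FPT approximations for fair sum of radii with outliers and general norm objectives. *arXiv:2602.05476*.

Grunau, C. and Rozhoň, V. (2022). Adapting k-means algorithms for outliers. In *ICML*.

Harris, D. G., Pensyl, T., Srinivasan, A., and Trinh, K. (2019). A lottery model for center-type problems with outliers. *ACM Transactions on Algorithms*, 15(3).

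Indyk, P. (1999). Sublinear time algorithms for metric space problems. In *STOC*.

Jones, M., Nguyen, H., and Nguyen, T. (2020). Fair k-centers via maximum matching. In *ICML*.

Kale, S. (2019). Small space stream summary for matroid center. In *APPROX*.

Kleindessner, M., Awasthi, P., and Morgenstern, J. (2019). Fair k-center clustering for data summarization. In *ICML*.

Megiddo, N. (1983). Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30(4).

Pietracaprina, A., Pucci, G., and Soldà, F. (2020). Coreset-based strategies for robust center-type problems. *arXiv:2002.07463*.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13.

Thejaswi, S. (2026). On the hardness of approximation of the fair k-center problem. *arXiv:2602.16688*.

## A MISSING PROOFS

### A.1 Proof of Lemma 1

Suppose that $u$ captures $v\ne u$ at time $t$. Both points are alive just before $t$, and the clock of $v$ exceeds $t$. Exchange their clocks. The process before time $t$ is unchanged, and now $v$ captures $u$ at time $t$. This exchange is a measure-preserving bijection between the two events. □

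### A.2 Proof of Lemma 2

Fix a point $x$ and an integer $d\in[1,n]$. Consider the state in which $x$ is alive and $B(x,2r)$ contains at least $d$ alive points. Once the process leaves this state, it never returns.

Given the history up to time $t$, the clocks of the alive points are independent and uniform on $(t,1]$, so each has hazard rate at least 1. While the state lasts, $x$ is therefore captured at rate at least $d$. If $\lambda/d<\theta$, the state lasts until time $\lambda/d$ with probability at most $e^{-\lambda}$.

A union bound over $x$ and $d$ shows the following w.h.p. For every $t\le\theta$, if $x$ is alive just before time $t$, then $B(x,2r)$ contains at most $\lambda/t$ alive points at that moment. Apply this to a pivot for the first claim, and to any alive point of a cluster for the second. □

### A.3 Proof of Lemma 3

At most $k$ pivots are inliers, and w.h.p. $O(z\theta+\lambda)$ outliers have clock at most $\theta$.

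Divide $[0,\theta]$ into the interval $[0,1/n]$ and $O(\log n)$ intervals $(t,2t]$, truncated at $\theta$. For each interval, use one batch that compares the alive points whose clocks lie in the interval with all alive points. These comparisons suffice to run the process through the interval.

The first batch has size $O(n\lambda)$ w.h.p. At the start of $(t,2t]$, Lemma 2 bounds the number $N$ of alive points by $\min\{n,z+k\lambda/t\}$. Each of them has its clock in the interval independently with probability at most $2t$. So w.h.p. the batch has size $O(N(Nt+\lambda))$. Finally,
$$N^2t\le2z^2t+2t\min\{n,k\lambda/t\}^2\le2z^2\theta+2nk\lambda.\qquad\square$$

### A.4 Proof of Theorem 3

We give a decision procedure for $r\ge r^*$. If $z=0$, the pivots of a 1-net suffice, so let $z\ge1$.

Build a $1/(2z)$-net and open all its pivots as centers, reporting failure if there are more than $k$. With probability at least $1/2$, no outlier has clock at most $1/(2z)$. Assume this, and let $k'$ be the number of unused centers. Each pivot has removed an entire cluster. Hence the remainder $P'$ consists of a set $O'\subseteq O$ and parts of at most $k'$ clusters. By Lemma 2, $|P'|\le z+2kz\lambda$ w.h.p. The proofs of Lemmas 1–3 apply to $P'$, with $|P'|$ in place of $n$ in the running time.

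For $i=0,\dots,z$, build an independent $\theta_i$-net of $P'$, where $\theta_0=1$ and $\theta_i=\min\{1,k\lambda/i\}$ for $i\ge1$. We succeed if, in one of these nets, the $k'$ largest cells miss at most $z$ points of $P'$. In that case we open their pivots and add arbitrary points until there are $k$ centers.

For the analysis, continue the $i$-th net until time 1. Let $Y_i$ be the total size of the cells of its outlier pivots, minus $|O'|$. The variables $Y_i$ are independent copies of an integer variable $Y\ge-z$, and $\mathbb E[Y]=0$ by Lemma 1. Therefore
$$\sum_{i=0}^z\Pr[Y\le-i]=\Pr[Y\le0]+\mathbb E[\max\{-Y,0\}]=\Pr[Y\le0]+\mathbb E[\max\{Y,0\}]\ge1.$$
So with probability at least $1-1/e$, some $i$ has $Y_i\le-i$.

By Lemma 2, the inlier pivots of this net with clock above $\theta_i$ capture at most $i$ points in total. There are at most $k'$ other inlier pivots, and their cells miss at most $|O'|+Y_i+i\le z$ points. The $k'$ largest cells do at least as well.

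The procedure thus succeeds with probability at least $1/4$, and $O(\lambda)$ repetitions make it succeed w.h.p. By Lemma 3, its running time is
$$\tilde O(nk)+\sum_{i=0}^z\tilde O(k^2z+z^2\theta_i)=\tilde O(nk+k^2z^2),$$
and we stop it if it exceeds this bound. The $z+1$ nets can share their batches, so there are $\tilde O(1)$ batches. The parametric search of Section 3.3, with 2 in place of 3, removes the guess of $r^*$ at a polylogarithmic cost. □
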